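\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{The Monte Carlo Cost of Deep Copula Classifiers:\\ Architecture-Free Lower Bounds and Sharp Thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Copula Classifier (DCC) fits one positive network per class and normalizes it with $M$ uniform Monte Carlo nodes. For $r$-smooth copulas in dimension $d$, its excess-risk rate $n^{-r/(2r+d)}$ was stated under the condition $M\gg n^{2r/(2r+d)}$. We show that this condition is too weak, and we find the correct exponent. For every bounded architecture of the prescribed size, keeping the rate requires $M=n^{1-o(1)}$, even when the marginals are known. An exception arises when the classes have the same marginals and use the same nodes. The Monte Carlo errors then partly cancel. For posterior probabilities and $r\ge3$, the sharp budget becomes $n^{(2r+d-2)/(2r+d)}$, and no architecture achieves more cancellation. For the class decision a still smaller budget suffices, with no margin condition, and our bound is sharp for $r\in\{5,6\}$. The lower bounds assume no convexity, differentiability or approximation power of the model. They follow from symmetries of the maximized likelihood.
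\end{abstract}

\section{Introduction}

A generative classifier estimates a density for each class and compares the estimates. Copulas divide this task into one-dimensional marginals and a dependence structure on the unit cube. The Deep Copula Classifier of \citet{aich} models the dependence by a positive neural network. Since the network cannot be integrated exactly, its integral is replaced by an average over $M$ uniform random nodes, and the resulting likelihood is maximized.

Each evaluation of this likelihood passes all $M$ nodes through the network, so one wants $M$ to be small. Assumption~(6) of \citet{aich} asks only that $M^{-1/2}$ be negligible against the target rate $n^{-r/(2r+d)}$. This controls the integral of one fixed network. The fitted network, however, adapts to the nodes and becomes too large wherever they happen to be sparse. One might hope to suppress this effect by a good architecture, or to have it cancel when two classes are compared.

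We determine how far these ideas can go. Our results are as follows.
\begin{enumerate}
\item \textbf{Linear Budget in General.} If the marginals may depend on the class, or if each class has its own nodes, the excess-risk rate needs $M=n^{1-o(1)}$. This holds for every bounded model of the prescribed size.
\item \textbf{Exact Gain from Sharing.} With common marginals and shared nodes, the sharp budget for posterior probabilities is $n^{(2r+d-2)/(2r+d)}$ when $r\ge3$. The exponent agrees with Assumption~(6) only for $d=2$.
\item \textbf{Cheaper Decisions.} In the same setting, the excess risk needs polynomially fewer nodes than the posterior. For $r\in\{5,6\}$ the sharp budget is $n^{(r+d-2)/(2r+d)}$.
\item \textbf{Attainment.} A piecewise polynomial log-density, fitted by small concave programs, achieves all the upper bounds.
\end{enumerate}
Throughout, the nodes outnumber the parameters by a power of $n$, as they do under Assumption~(6).

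The usual minimax arguments cannot give these lower bounds, because the nodes carry no information about the data. We instead differentiate the expected maximum of the likelihood in two different orders. Doing so in one observation and one node shows that a model which follows the signal must also follow the noise in the nodes. Doing so in two nodes shows that this noise cannot enter two different densities as the same multiplicative factor.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:alg} gives the estimator that attains them, and Section~\ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Copula Classifiers}
\citet{zhao} bound the excess risk of a semiparametric Gaussian copula classifier. \citet{huk} estimate a copula density as a ratio against an independence sample. The estimator, marginal penalty and model size studied here are those of \citet{aich}. Their target rate is the classical one for $r$-smooth classification without a margin condition \citep{yang}.

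\subsection{Monte Carlo Likelihood}
Monte Carlo maximum likelihood is due to \citet{gt} and \citet{geyer}. For a fixed smooth parametric model, its asymptotic variance has one term of order $1/n$ and one of order $1/M$ \citep{mias,riou}. Example~1.5 of \citet{mias} is a Bernoulli model whose Monte Carlo error does not depend on the parameter. It is the simplest case of the cancellation that we study. Reusing simulations across a comparison is the method of common random numbers \citep{gy}. The recent lower bounds of \citet{block} and \citet{mic} concern estimating normalizing constants, rather than a density fitted against the simulated points.

\subsection{Nonparametric Density Ratios}
Without its penalty, the DCC objective is the KLIEP criterion \citep{sugiyama} with a uniform reference sample. Nonparametric rates for this and related criteria appear there and in \citet{nwj} and \citet{kato}. In that literature the reference law is unknown, so its sample size is a statistical constraint. Here it is known, and minimax lower bounds say nothing about $M$. To our knowledge, the following are new:
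\begin{enumerate}
\item lower bounds on $M$ that hold for all bounded sieves of a given entropy;
\item the exact nonparametric gain from sharing one reference sample between two fits.
\end{enumerate}

\section{Notation}\label{sec:notation}

\paragraph{Basic objects.}
Fix integers $d\ge2$ and $r>d/2$, and let $\Omega=[0,1]^d$. Integrals, the norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product $\ip{\cdot}{\cdot}$ refer to Lebesgue measure on $\Omega$. The norm of $W_2^r(\Omega)$ is $\|\cdot\|_{W^r}$. For a measure $\nu$ we write $\nu(f)=\int f\,d\nu$.

\paragraph{Class-conditional laws.}
Class $y\in\{0,1\}$ has prior $\pi_y$ and density
\[
p_y(x)=c_y(F_y(x))\prod_j f_{j|y}(x_j),\qquad F_y(x)=(F_{1|y}(x_1),\dots,F_{d|y}(x_d)),
\]
where $c_y$ is a copula density. The log-odds are $g=\log(\pi_1p_1/\pi_0p_0)$, and the posterior is $\eta=1/(1+e^{-g})$.

\paragraph{Asymptotic notation.}
Constants $C$ do not depend on $n$ or on the distribution. We write $A\preceq B$ if $A\le n^{o(1)}B$, uniformly over the distributions considered. All statements are for large $n$.

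\paragraph{Scales.}
The resolution and the number of nodes are
\[
h=\frac1{\lceil n^{1/(2r+d)}\rceil},\qquad M=\lceil n^\mu\rceil,\qquad \mu=\frac{d+2\alpha}{2r+d},\quad 0<\alpha\le r .
\]
The target rate is $h^r$. The relative fluctuation of the node count in a cube of side $h$ is
\[
\sigma=(Mh^d)^{-1/2}\asymp h^\alpha .
\]

\section{Theoretical Framework}\label{sec:theory}

\subsection{The Classifier}

\begin{definition}[DCC over a sieve]\label{def:dcc}
Let $\cF_n$ be a class of functions on $\Omega$, playing the role of the logarithm of the network. For one class, let $P_n$ be the empirical measure of $U_i=F_y(X_i)$. Let $\nu$ be the empirical measure of i.i.d.\ uniform nodes $V_1,\dots,V_M$, independent of the data. Put $\tilde c_f=e^f/\nu(e^f)$. The fitted copula is $\hat c=\tilde c_{\hat f}$, where $\hat f$ attains
\begin{equation}\label{eq:Phi}
\Phi=\max_{f\in\cF_n}\{P_n\log\tilde c_f-\lambda D(\tilde c_f)\},\qquad
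D(c)=\sum_{i=1}^d\int_0^1\Big(\int c\,du_{-i}-1\Big)^2du_i .
\end{equation}
Ties are resolved by a measurable function of $(P_n,\nu)$. Replacing $c_y$ by $\hat c_y$ defines $\hat p_y,\hat g,\hat\eta$ and the classifier $\ind{\hat g>0}$.
\end{definition}

This is the penalized objective of \citet{aich}. With $e_y=\log(\hat c_y/c_y)$,
\begin{equation}\label{eq:ghat}
\hat g(x)=g(x)+e_1(F_1(x))-e_0(F_0(x)).
\end{equation}
We study the excess risk and the posterior error,
\[
\cE=\int|2\eta-1|\,\big|\ind{\hat g>0}-\ind{g>0}\big|\,dP_X,\qquad \cL=\int|\hat\eta-\eta|\,dP_X .
\]
They satisfy $\cE\le2\cL$. \citet{aich} state the rate $h^r$ for both.

\subsection{Regularity Conditions}\label{sec:reg}
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Copulas.} Each $c_y$ lies in $W_2^r(\Omega)$, and $1/2\le c_y\le2$. We set $L=\max_y\|c_y\|_{W^r}\ge1$.
\item[\textbf{(2)}] \textbf{Sampling.} There are $n$ independent observations from each class. The marginals and the prior $\pi_1\in[1/4,3/4]$ are known.
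\item[\textbf{(3)}] \textbf{Sieve.} The class $\cF_n$ is fixed in advance, is compact in the supremum norm, and contains a constant. Its members are bounded by a fixed $B$. Its covering number in the supremum norm satisfies $\log N(\cF_n,1/n)\preceq h^{-d}$.
\item[\textbf{(4)}] \textbf{Penalty.} The weight $\lambda$ is fixed in advance, and $0\le\lambda\preceq1$.
\end{enumerate}

Condition (2) removes the error of marginal estimation, so the lower bounds are due to the nodes alone. Condition (3) covers ReLU networks with the parameter count $n^{d/(2r+d)+o(1)}$ prescribed by \citet{aich}, logarithmic depth, polynomially bounded weights and bounded log-output. The entropy bound follows by discretizing the weights. Since $\tilde c_f$ ignores additive constants, a uniform Lipschitz bound on the log-output, which those authors use, gives the boundedness. Condition (4) covers their choice $\lambda=\log n$.

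We distinguish three designs.
\begin{enumerate}
\item[(I)] The marginals may depend on the class. The two node sets are either independent or identical.
\item[(II)] The marginals are common, $F_0=F_1$, and the node sets are independent.
\item[(III)] The marginals are common and the node sets are identical.
\end{enumerate}

\begin{definition}[Keeping the rate]\label{def:keep}
In a given design, DCC keeps the rate for $\cE$ if $\E\cE\preceq Lh^r$ uniformly over the distributions allowed by the design and by (1)--(2). The definition for $\cL$ is the same.
\end{definition}

The factor $L$ is the usual dependence of an approximation error on the Sobolev norm. Corollary~\ref{cor:ball} treats a fixed Sobolev ball.

\subsection{Lower and Upper Bounds}

Conditions (1)--(4) are in force from now on.

\begin{theorem}[Linear budget]\label{thm:linear}
In design (I) or (II), if $\mu<1$, then no sieve and penalty keep the rate for $\cE$, and hence none keep it for $\cL$. In design (I) this remains true if only equal priors are considered.
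\end{theorem}

\noindent The proof is in Appendix~\ref{app:linear}.

\begin{theorem}[Limit of cancellation]\label{thm:shared}
Consider design (III).
\begin{enumerate}
\item[(a)] If $r\ge3$ and $\mu<\frac{2r+d-2}{2r+d}$, no sieve and penalty keep the rate for $\cL$.
\item[(b)] If $r\ge5$ and $\mu<\frac{r+d-2}{2r+d}$, no sieve and penalty keep the rate for $\cE$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:shared}.

\begin{theorem}[Attainment]\label{thm:upper}
The sieve of Section~\ref{sec:alg}, with $\lambda=0$, has the following guarantees.
\begin{enumerate}
\item[(a)] In every design, $\E\cL\preceq Lh^r+\sigma$.
\item[(b)] In design (III),
\[
\E\cL\preceq L(h^r+h\sigma),\qquad
\E\cE\preceq L\Big(h^r+\sum_{k=1}^{r-1}h^{k+1}\sigma^{1+1/k}\Big).
\]
These two bounds also hold when the common marginals are unknown and are replaced by the pooled empirical distribution functions.
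\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:upper}. Since $\sigma\asymp h^\alpha$, the three bounds are of order $Lh^r$ when $\alpha=r$, when $\alpha\ge r-1$, and when $\alpha\ge\alpha_r$, respectively, where
\[
\alpha_r=\max_{1\le k\le r-1}\frac{k(r-1-k)}{k+1}\le(\sqrt r-1)^2 .
\]
For $r\le6$ the maximum is attained at $k=1$, so $\alpha_r=(r-2)/2$. Table~\ref{tab:main} collects the resulting exponents.

\begin{table}[ht]
\centering
\caption{Values of $(2r+d)\mu$ for keeping the rate. Assumption~(6) of \citet{aich} corresponds to $2r$. The last row is sharp for $r\in\{5,6\}$.}\label{tab:main}
\begin{tabular}{llll}
\toprule
Design & Loss & Necessary & Sufficient\\
\midrule
(I), (II) & $\cE$ or $\cL$ & $2r+d$ & $2r+d$\\
(III) & $\cL$ & $2r+d-2$ \ (for $r\ge3$) & $2r+d-2$\\
(III) & $\cE$ & $r+d-2$ \ (for $r\ge5$) & $d+2\alpha_r$ \ (any value above $d$ if $r=2$)\\
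\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Failure on a fixed Sobolev ball]\label{cor:ball}
There is $L_0=L_0(r,d)$ such that, for $\mu\ge(r+d)/(2r+d)$, Theorems~\ref{thm:linear} and~\ref{thm:shared}(a) hold with Definition~\ref{def:keep} restricted to $L\le L_0$. In particular, suppose that
\[
\frac{\max(2r,\,r+d)}{2r+d}<\mu<1 .
\]
Then Assumption~(6) holds, but in designs (I) and (II) no sieve has expected excess risk $n^{-r/(2r+d)+o(1)}$ uniformly over this ball.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:ball}.

\section{Algorithm and Implementation}\label{sec:alg}

\subsection{Training and Prediction}
Partition $\Omega$ into cubes $Q$ of side $h$. Let $\cF_n$ consist of the functions that are polynomials of degree less than $r$ on each cube and are bounded by a sufficiently large $B_0(r,d)$. Its entropy at radius $1/n$ is $O(h^{-d}\log n)$, so (3) holds. Log-densities of this kind are classical \citep{bs}.

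By the Poisson transform \citep{bc}, the fit separates over cubes. Appendix~\ref{app:upper} shows that, with probability $1-O(1/n)$, the following steps compute the classifier in design (III).
\begin{enumerate}
\item Transform all observations by the common or pooled marginals.
\item Draw one set of $M$ uniform nodes for both classes.
\item For each class and cube, maximize the concave function $\phi\mapsto P_n(\phi1_Q)-\nu(e^\phi1_Q)$ over polynomials of degree less than $r$. Call the resulting piecewise polynomial $\hat f_y$.
\item At a transformed test point $u$, use the log-odds $\hat f_1(u)-\hat f_0(u)+\log(\pi_1/\pi_0)$.
\end{enumerate}

\subsection{Choosing the Budget}
\citet{aich} size their networks with $(r,d)=(2,2)$ and $(12,8)$. For these values Assumption~(6) gives the budgets $n^{2/3}$ and $n^{3/4}$. With class-specific marginals, the correct exponent is $1$ in both cases. In design (III) with $(2,2)$, any exponent above $1/3$ suffices for the excess risk. In design (III) with $(12,8)$, the threshold is $15/16$ for the posterior and lies in $[9/16,5/8]$ for the excess risk.

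These figures concern i.i.d.\ nodes drawn once, as in the theory of \citet{aich}. Their experiments use a grid and Sobol points, which our lower bounds do not cover.

\section{Conclusion and Future Work}\label{sec:con}

A Monte Carlo normalizer acts as a second training sample. In general it must be about as large as the first, whatever bounded architecture of the prescribed size is used. With common marginals and shared nodes, the Monte Carlo error of the posterior falls from $\sigma$ to $h\sigma$. For $r\ge3$, no architecture improves on the resulting budget.

Some cases of design (III) remain open. For the excess risk, our bounds do not match when $r\ge7$, and we have no lower bound when $r\le4$. For the posterior we have no lower bound when $r=2$. It would also be useful to treat quasi-Monte Carlo nodes, nodes redrawn during optimization, and networks much larger than the prescribed size.

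\begin{thebibliography}{99}
\bibitem[Aich and Aich(2025)]{aich} A. Aich and A. B. Aich. Deep copula classifier: theory, consistency, and empirical evaluation. arXiv:2505.22997, 2025.
\bibitem[Barron and Sheu(1991)]{bs} A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19, 1991.
\bibitem[Barthelm\'e and Chopin(2015)]{bc} S. Barthelm\'e and N. Chopin. The Poisson transform for unnormalised statistical models. \emph{Stat. Comput.} 25, 2015.
\bibitem[Block and Shetty(2026)]{block} A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem[Bousquet and Elisseeff(2002)]{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem[Brenner and Scott(2008)]{brenner} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.
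\bibitem[Carbery et al.(1999)]{ccw} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 1999.
\bibitem[Geyer(1994)]{geyer} C. J. Geyer. On the convergence of Monte Carlo maximum likelihood calculations. \emph{J. R. Stat. Soc. B} 56, 1994.
\bibitem[Geyer and Thompson(1992)]{gt} C. J. Geyer and E. A. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. \emph{J. R. Stat. Soc. B} 54, 1992.
\bibitem[Gill and Levit(1995)]{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem[Glasserman and Yao(1992)]{gy} P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. \emph{Management Sci.} 38, 1992.
\bibitem[Huk et al.(2024)]{huk} D. Huk, M. Steel and R. Dutta. Your copula is a classifier in disguise: classification-based copula density estimation. arXiv:2411.03014, 2024.
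\bibitem[Kato et al.(2022)]{kato} M. Kato, M. Imaizumi and K. Minami. Unified perspective on probability divergence via maximum likelihood density ratio estimation. arXiv:2201.13127, 2022.
\bibitem[Miasojedow et al.(2014)]{mias} B. Miasojedow, W. Niemiro, J. Palczewski and W. Rejchel. Asymptotics of Monte Carlo maximum likelihood estimators. arXiv:1412.6371, 2014.
\bibitem[Micaletto(2026)]{mic} G. Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.
\bibitem[Moser(1966)]{moser} J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. \emph{Ann. Scuola Norm. Sup. Pisa} 20, 1966.
\bibitem[Nguyen et al.(2010)]{nwj} X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem[Riou-Durand and Chopin(2018)]{riou} L. Riou-Durand and N. Chopin. Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.
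\bibitem[Schervish(1989)]{schervish} M. J. Schervish. A general method for comparing probability assessors. \emph{Ann. Statist.} 17, 1989.
\bibitem[Sugiyama et al.(2008)]{sugiyama} M. Sugiyama, T. Suzuki, S. Nakajima, H. Kashima, P. von B\"unau and M. Kawanabe. Direct importance estimation for covariate shift adaptation. \emph{Ann. Inst. Statist. Math.} 60, 2008.
\bibitem[Yang(1999)]{yang} Y. Yang. Minimax nonparametric classification I: rates of convergence. \emph{IEEE Trans. Inform. Theory} 45, 1999.
\bibitem[Zhao and Wegkamp(2014)]{zhao} Y. Zhao and M. Wegkamp. Semiparametric Gaussian copula classification. arXiv:1411.2944, 2014.
\end{thebibliography}

\appendix
\section{Detailed Proofs}

\subsection{Replacing one observation or one node}

In this subsection we fit a single class, with copula density $c$ and law $P=c\,du$. Write
\[
\xi=\nu-\mathrm{Leb},\qquad \Delta=\sigma^2+\E\|\hat c-c\|_2^2 .
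\]
Note that $\nu(\hat c)=1$, that $e^{-2B}\le\hat c\le e^{2B}$, and that $M\le n$.

\begin{lemma}[Uniform deviations]\label{lem:dev}
There is $\sigma_*\preceq\sigma$ such that, for each fixed $c_*:\Omega\to[1/2,2]$, with probability at least $1-n^{-10}$,
\[
|\xi(\hat c-c_*)|+|(P_n-P)\log(\hat c/c_*)|\le\sigma_*\|\hat c-c_*\|_2+\sigma_*^2 .
\]
If $\|c-1\|_\infty\le\sigma$, then $\E\|\hat c-1\|_2^2\preceq\sigma^2$ and $\Delta\preceq\sigma^2$.
\end{lemma}

\begin{proof}
The class $\{ze^f:f\in\cF_n,\ e^{-B}\le z\le e^B\}$ contains $\hat c$ and has a $C/n$-net of log-cardinality $H\preceq h^{-d}$. Bernstein's inequality and a union bound over the net give the first claim, with $\sigma_*^2=C(H+\log n)/M$.

A constant function has objective value zero in \eqref{eq:Phi}. Hence $P_n\log\hat c\ge0$, and
\begin{align*}
0&\le P_n\log\hat c-\nu(\hat c-1)\\
&=\int(\log\hat c-\hat c+1)+\int(c-1)\log\hat c+(P_n-P)\log\hat c-\xi(\hat c-1).
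\end{align*}
The first integral is at most $-\|\hat c-1\|_2^2/C$, and the second is at most $C\sigma\|\hat c-1\|_2$. The first claim with $c_*=1$ now gives $\|\hat c-1\|_2\le C(\sigma+\sigma_*)$ with probability at least $1-n^{-10}$.
\end{proof}

Let $\Phi^u$ be the maximum in \eqref{eq:Phi} after $U_1$ is replaced by $u$. Let $\Phi_x$ be the maximum after $V_1$ is replaced by $x$. The next lemma recovers $\hat c$ from either function. It combines the envelope inequality with the replace-one identity familiar from stability theory \citep{be}. The maximizer itself need not be stable.

\begin{lemma}[Envelope identities]\label{lem:env}
Up to random additive terms that do not depend on $u$ or $x$,
\[
n\Phi^u=\log\hat c(u)+R_1(u),\qquad -M\Phi_x=\hat c(x)+(\Lambda-1)c(x)+R_2(x).
\]
Here $\Lambda$ is a random scalar, $R_1$ is symmetric in the nodes, $|R_1|,|R_2|\le n^2$, and
\[
\E\|R_1\|_1+\E\|R_2\|_1\preceq\Delta,\qquad
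\E|\Lambda-1|+\E\Big|\int\hat c-1\Big|\preceq\Delta+M^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Observations.} Evaluating the modified objective at $\hat f$ shows that
\[
R_1(u):=n(\Phi^u-\Phi)-\log\hat c(u)+\log\hat c(U_1)\ge0 .
\]
We have $\E\int\Phi^uc(u)\,du=\E\Phi$. By exchangeability and Lemma~\ref{lem:dev},
\[
\E\int R_1c=\E(P_n-P)\log\hat c=\E(P_n-P)\log(\hat c/c)\preceq\Delta .
\]
Since $c\ge1/2$, this bounds $\E\|R_1\|_1$.

\emph{Nodes.} Replacing $V_1$ by $x$ turns $\tilde c_{\hat f}$ into $\hat c/(1+z)$, where $z=(\hat c(x)-\hat c(V_1))/M$. The objective at $\hat f$ therefore changes by $-\Lambda z+O((1+\lambda)M^{-2})$, where
\[
\Lambda=1-2\lambda\{D(\hat c)+dI\},\qquad I=\int\hat c-1=-\xi(c)-\xi(\hat c-c).
\]
Lemma~\ref{lem:dev} gives $|\E I|\preceq\Delta$ and $\E|I|\preceq\Delta+M^{-1/2}$. Because $c$ has uniform marginals, $D(\hat c)\le d\|\hat c-c\|_2^2$. This proves the bound on $\E|\Lambda-1|$. We also have $|I|\le\|\hat c-c\|_2$, and so $|\Lambda-1|\le C\lambda\|\hat c-c\|_2$.

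Since $\Phi_x$ is a maximum,
\[
S(x):=M(\Phi_x-\Phi)+\Lambda\{\hat c(x)-\hat c(V_1)\}\ge-C(1+\lambda)/M .
\]
Exchangeability gives $\E[\Lambda\hat c(V_1)]=\E[\Lambda\nu(\hat c)]=\E\Lambda$. Thus
\[
\E\int S=\E[\Lambda I]=\E I+\E[(\Lambda-1)I]\preceq\Delta .
\]
The lower bound on $S$ and $1/M\le\sigma^2$ then give $\E\|S\|_1\preceq\Delta$. Take $R_2=(\Lambda-1)(\hat c-c)-S$. The uniform bounds on $R_1$ and $R_2$ hold because every objective value is $O(1+\lambda)$.
\end{proof}

\subsection{Two symmetry relations}\label{app:sym}

Assume $\mu<1$, that is, $\alpha<r$. For parameters $\beta\in(0,1]$ and $\gamma>0$, set
\[
a=\frac1{\lceil h^{\beta-1}\rceil},\qquad b=h^{1-\gamma},\qquad \zeta=(h/b)^d=h^{d\gamma},\qquad \delta=h^{\min(2\alpha,r)-r\gamma}.
\]
We always take $\gamma<\min\{\beta,1/(d+1)\}$ and $(r+d)\gamma<\min(\alpha,r-\alpha)$. Then each of the ratios
\begin{equation}\label{eq:small}
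\sigma^2/\delta,\qquad \delta/(\zeta\sigma),\qquad \sigma/\zeta,\qquad b/a,\qquad b/\zeta
\end{equation}
is at most a positive power of $h$. Also $(Mb^d)^{-1}=\zeta\sigma^2$.

Let $W$ be the set of $x\in\Omega$ for which the fractional parts of $x_1/a$ and $x_2/a$ lie in $[3/8,5/8]$. It has volume $1/16$. Choose disjoint axis-parallel cubes $Q_k\subset W$ of side $b$ and total volume at least $1/32$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ whose integral along every coordinate line vanishes. Let $\psi_k$ be its translate and dilate on $Q_k$, with the same height. For $\theta_k\in[-1,1]$ put
\[
\psi_\theta=\sum_k\theta_k\psi_k,\qquad c_\theta=1+\delta\psi_\theta .
\]
Each $c_\theta$ is a copula density satisfying (1), and $\|c_\theta-1\|_\infty\le\sigma$. Moreover,
\begin{equation}\label{eq:norm}
\|c_\theta\|_{W^r}\le C(1+\delta b^{-r})\le Ch^{\min(2\alpha,r)-r},\qquad\text{so}\qquad h^r\|c_\theta\|_{W^r}\le C\delta h^{r\gamma}.
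\end{equation}

Call a deterministic kernel $A(x,v)$ \emph{local} if it vanishes outside $\bigcup_kQ_k\times Q_k$ and $|A|\le Cb^{-d}$. Write $A\xi(x)=\int A(x,v)\,\xi(dv)$. For each $x$, Bernstein's inequality gives $|A\xi(x)|\le\sigma\log n$ outside an event of probability $n^{-10}$. Hence, for any random function $Z$ with $|Z|\le Cn^2$,
\begin{equation}\label{eq:local}
|\E\ip{Z}{A\xi}|\preceq\sigma\,\E\|Z\|_{L^1(W)}+n^{-5}.
\end{equation}
We shall use the symmetric local kernel
\[
T(x,v)=\tfrac13b^{-d}\sum_k\psi_k(x)\psi_k(v).
\]

\begin{lemma}[Following the signal forces following the nodes]\label{lem:resp}
Let the $\theta_k$ be independent and uniform on $[-1,1]$, and fit a class with copula $c_\theta$. Put $e=\log(\hat c/c_\theta)$. Let $\bar e$ be a bounded random function on $W$ such that $(\bar e,\xi)$ is independent of $\theta$ and $\E\|e-\bar e\|_{L^1(W)}=o(\delta)$. Then
\[
-\E\ip{\bar e}{T\xi}\ge\zeta\sigma^2/C .
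\]
\end{lemma}

\begin{proof}
Write $\E_\theta$ for expectation given $\theta$, and let $G_k(\theta)=M\,\E_\theta[\Phi\,\psi_k(V_1)]$. This is a polynomial in $\theta$. Since $\int\psi_k=0$, the node identity in Lemma~\ref{lem:env} gives
\[
G_k(\theta)=-\E_\theta\ip{\psi_k}{\hat c+(\Lambda-1)\delta\psi_\theta+R_2}.
\]
Next differentiate the product density of the observations. The observation identity and symmetry in the nodes give
\[
\partial_kG_k(\theta)=Mn\delta\,\E_\theta\Big[\psi_k(V_1)\int\Phi^u\psi_k(u)\,du\Big]
=M\delta\,\E_\theta\big[\ip{\psi_k}{\log\hat c+R_1}\,\xi(\psi_k)\big].
\]
Integration by parts against the prior, as in the van Trees inequality \citep{gl}, yields $\E[\theta_kG_k]=\E[\frac12(1-\theta_k^2)\partial_kG_k]$. Summing over $k$,
\begin{equation}\label{eq:stein}
\E\ip{\psi_\theta}{\hat c+(\Lambda-1)\delta\psi_\theta+R_2}
=-\frac{\delta}{\zeta\sigma^2}\,\E\ip{\log\hat c+R_1}{T_\theta\xi},
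\end{equation}
where $T_\theta(x,v)=b^{-d}\sum_k\frac12(1-\theta_k^2)\psi_k(x)\psi_k(v)$ has mean $T$.

On the left of \eqref{eq:stein}, use
\[
\hat c=1+\delta\psi_\theta+\bar e+(e-\bar e)+O\big(\delta^2+(\hat c-1)^2\big).
\]
The constant contributes zero, and so does $\bar e$, by independence. By Lemmas~\ref{lem:dev} and~\ref{lem:env} and \eqref{eq:small}, the left side equals $\delta\E\|\psi_\theta\|_2^2+o(\delta)$, which is at least $\delta/C$.

On the right, $\E\|\log\hat c+R_1-\bar e\|_{L^1(W)}\le C\delta$. Apply \eqref{eq:local} conditionally on $\theta$. Replacing $\log\hat c+R_1$ by $\bar e$ then changes the expectation by at most $n^{o(1)}\sigma\delta=o(\zeta\sigma^2)$. Finally, $\E\ip{\bar e}{T_\theta\xi}=\E\ip{\bar e}{T\xi}$ by independence.
\end{proof}

\begin{lemma}[The response to the nodes is symmetric]\label{lem:recip}
For every copula density $c$ satisfying (1) and every local kernel with $A(x,v)=-A(v,x)$,
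\[
|\E\ip{\hat c}{A\xi}|\preceq\sigma\Delta+1/M .
\]
\end{lemma}

\begin{proof}
Let $\bar A(x)=\int A(x,v)\,dv$. This function is bounded and has integral zero. The kernel $\tilde A(x,v)=A(x,v)-\bar A(x)+\bar A(v)$ is antisymmetric and integrates to zero in each variable. Since $\Phi$ is symmetric in the nodes, $\E[\Phi\tilde A(V_1,V_m)]=0$ for $m\ge2$.

Let $\xi'$ be the centered empirical measure of $V_2,\dots,V_M$, and put
\[
H(x)=\frac1{M-1}\sum_{m\ge2}\tilde A(x,V_m)=A\xi'(x)+\xi'(\bar A).
\]
Then $\int H=0$ and $\E\int\Phi_xH(x)\,dx=0$. By Lemma~\ref{lem:env},
\[
\E\ip{\hat c}{H}=-\E[(\Lambda-1)\ip{c}{H}]-\E\ip{R_2}{H}.
\]
Because $\hat c$ is symmetric in all the nodes, the left side equals
\[
\E\ip{\hat c}{A\xi}+\E\Big[\Big(\int\hat c-1\Big)\xi(\bar A)\Big].
\]
Each of $\xi(\bar A)$, $\xi'(\bar A)$ and $\ip{c}{H}$ is an average of bounded, centered, independent variables. So each is at most $M^{-1/2}\log n$ in absolute value outside an event of probability $n^{-10}$. By Lemma~\ref{lem:env}, the terms containing $\int\hat c-1$ and $\Lambda-1$ are $\preceq M^{-1/2}(\Delta+M^{-1/2})$. By \eqref{eq:local} for $\xi'$, we also have $|\E\ip{R_2}{H}|\preceq\sigma\Delta$. The claim follows since $M^{-1/2}\le\sigma$.
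\end{proof}

\subsection{From decisions to log-odds}

The next lemma integrates over thresholds, as in the representation of scoring rules by \citet{schervish}.

\begin{lemma}\label{lem:thr}
Fix $t_0\in(0,1]$. Let $Z,\hat Z$ be random variables with $|Z|\le z_0\le t_0/2$ and $|\hat Z|\le C$. Suppose that
\[
\E\big[|Z-t|\,\ind{(Z-t)(\hat Z-t)<0}\big]\le\epsilon\qquad\text{for all }|t|\le t_0 .
\]
Then $\E|\hat Z-Z|\le C\{\sqrt{z_0\epsilon}+\epsilon\log(2/z_0)\}$.
\end{lemma}

\begin{proof}
Let $J=|\hat Z-Z|$ and $z_0\le z\le t_0/2$. Integrating the hypothesis over $|t|\le2z$ gives $\E\min(J,z)^2\le8z\epsilon$. Hence $\E\min(J,z_0)\le\sqrt{8z_0\epsilon}$ and $\mathbb P(J\ge z)\le8\epsilon/z$. Integrate this tail bound from $z_0$ to $t_0/2$, and use $J\le C$ beyond that point.
\end{proof}

Suppose that all marginals are uniform, that $c_0=1$, and that $\log(\pi_0/\pi_1)=t\in[-1,1]$. Take $x$ uniform on $\Omega$, and set $Z=\log c_1(x)$ and $\hat Z=Z+e_1(x)-e_0(x)$. Their joint law does not depend on $t$. By \eqref{eq:ghat}, the expectation in the hypothesis of Lemma~\ref{lem:thr} is at most $C\E\cE$. Therefore, if the rate is kept for $\cE$ and $\|\log c_1\|_\infty\le z_0\le1/2$, then
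\begin{equation}\label{eq:transfer}
\E\|e_1-e_0\|_1\preceq\sqrt{z_0Lh^r}+Lh^r\log(2/z_0).
\end{equation}
For $c_1=c_\theta$ we may take $z_0=2\delta$. By \eqref{eq:norm}, uniformly in $\theta$,
\begin{equation}\label{eq:odelta}
\E\|e_1-e_0\|_1\preceq\delta h^{r\gamma/2},\qquad\text{and so}\qquad \E\|e_1-e_0\|_1=o(\delta).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:linear} (Linear budget)}\label{app:linear}

Suppose that the rate is kept for $\cE$. Take $\beta=1$, so that $a=1$ and $W=[3/8,5/8]^2\times[0,1]^{d-2}$. Let $c_0=1$ and $c_1=c_\theta$, with $\theta$ as in Lemma~\ref{lem:resp}. Here $\xi$ refers to the nodes of class 1.

\paragraph{Step 1: Design (II).}
By \eqref{eq:odelta}, Lemma~\ref{lem:resp} applies with $\bar e=e_0$. But $e_0$ is independent of $\xi$, so $\E\ip{e_0}{T\xi}=0$. This is a contradiction.

\paragraph{Step 2: A family of marginals for design (I).}
Take equal priors. Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[3/8,5/8]$. Let all marginals be uniform on $[0,1]$ except
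\[
F_{1|0}(z)=z+\chi(z)\{s'+(e^t-1)(z-\tfrac12)\},\qquad |t|\le t_0,\quad|s'|\le2t_0 .
\]
For a small fixed $t_0\le1/8$, this is a smooth distribution function with density in $[1/2,2]$. The law of $(e_0,e_1,\xi)$ does not depend on $(s',t)$.

Write $x^s=(x_1+s,x_2,\dots,x_d)$. For $x\in W$,
\[
g(x)=\log c_\theta(x)-t,\qquad \hat g(x)=g(x)+e_1(x)-e_0(x^s),\qquad s=s'+(e^t-1)(x_1-\tfrac12).
\]
For each $x$ and $t$, the shift $s$ covers $[0,t_0]$ as $s'$ varies.

Now draw $x$ uniformly from $W$ and $s$ uniformly from $[0,t_0]$. Put $Z=\log c_\theta(x)$ and $\hat Z=Z+e_1(x)-e_0(x^s)$. Averaging the risk bound over $s'$ and $\theta$, and using \eqref{eq:norm}, verifies the hypothesis of Lemma~\ref{lem:thr} with $z_0=2\delta$ and $\epsilon\preceq\delta h^{r\gamma}$. By Jensen's inequality,
\begin{equation}\label{eq:shift}
\E\|e_1-\bar e\|_{L^1(W)}=o(\delta),\qquad\text{where}\quad \bar e(x)=\frac1{t_0}\int_0^{t_0}e_0(x^s)\,ds .
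\end{equation}

\paragraph{Step 3: Contradiction in design (I).}
For either node scheme, $(\bar e,\xi)$ is independent of $\theta$. Lemma~\ref{lem:resp} gives $|\E\ip{\bar e}{T\xi}|\ge\zeta\sigma^2/C$.

On the other hand, $\|\partial_1\bar e\|_{L^2(W)}\le C\|e_0\|_2$, and on each $Q_k$ the function $T\xi$ integrates to zero in $x_1$. The one-dimensional Poincar\'e inequality gives
\[
|\ip{\bar e}{T\xi}|\le Cb\,\|e_0\|_2\|T\xi\|_2 .
\]
We have $\E\|e_0\|_2^2\preceq\sigma^2$ by Lemma~\ref{lem:dev}, and $\E\|T\xi\|_2^2\le M^{-1}\iint T^2\le\sigma^2$. Thus $|\E\ip{\bar e}{T\xi}|\preceq b\sigma^2$. By \eqref{eq:small}, this contradicts the lower bound. \qed

\medskip\noindent\textit{Remark.} The result for design (I) also holds with $2n$ i.i.d.\ equiprobable labels and empirical priors, the sampling scheme of \citet{aich}. Condition on both class sizes being at least $n/2$. Step 2 then gives \eqref{eq:shift} with $\bar e$ shifted by $\log(n_0/n_1)$. Fix class sizes for which the conditional expectation is $o(\delta)$. The lemmas hold for these sizes, and Step 3 is unaffected by adding a constant to $\bar e$.

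\subsection{Proof of Theorem~\ref{thm:shared} (Limit of cancellation)}\label{app:shared}

Put $q=r$ in part (a) and $q=r/2$ in part (b). In both parts, the hypotheses say that $q>2$ and $\alpha<q-1$. We can therefore choose $\beta\in(0,1]$ with
\begin{equation}\label{eq:beta}
\frac{\alpha}{q-1}<\beta<\alpha,
\end{equation}
taking $\beta=1$ if $\alpha>1$. Let $\rho=h/a\asymp h^\beta$.

Suppose that the rate is kept. We use uniform marginals and $c_0=1$ throughout. The joint law of $(\hat c_0,\xi)$ is then the same for every choice of $c_1$.

\paragraph{Step 1: Class 0 follows the nodes.}
In either part the rate is kept for $\cE$. Take $c_1=c_\theta$. By \eqref{eq:odelta} and Lemma~\ref{lem:resp}, $-\E\ip{e_0}{T\xi}\ge\zeta\sigma^2/C$. Since $\hat c_0=1+e_0+O(e_0^2)$, Lemma~\ref{lem:dev} and \eqref{eq:local} allow us to replace $e_0$ by $\hat c_0$ at a cost of $n^{o(1)}\sigma^3=o(\zeta\sigma^2)$.

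Let $T'(x,v)=T(x,v)\ind{|x_1-v_1|\le\zeta^2b}$. Then
\[
\E\|T'\xi\|_2^2\le M^{-1}\iint T'^2\le C\zeta^3\sigma^2 .
\]
As $T'\xi$ has mean zero, $|\E\ip{\hat c_0}{T'\xi}|=|\E\ip{\hat c_0-1}{T'\xi}|\preceq\zeta^{3/2}\sigma^2$. Hence
\begin{equation}\label{eq:follow}
|\E\ip{\hat c_0}{(T-T')\xi}|\ge\zeta\sigma^2/C .
\end{equation}

\paragraph{Step 2: A sloped copula inherits the same error.}
Choose smooth $1$-periodic functions $\omega_1,\omega_2$ with mean zero and $|\omega_i|\le1$, such that $\omega_1(z)=z-\frac12$ and $\omega_2(z)=1$ on $[3/8,5/8]$. Now take
\[
c_1(x)=w(x)=1+\tfrac14\,\omega_1(x_1/a)\,\omega_2(x_2/a).
\]
This is a copula density with $h^r\|w\|_{W^r}\le C\rho^r$. On each $Q_k\times Q_k$ it satisfies $w(x)-w(v)=(x_1-v_1)/(4a)$.

We claim that $\E\|e_1-e_0\|_1\preceq\rho^q$. In part (a), this holds because $g$ and $\hat g$ are bounded, so that $\|e_1-e_0\|_1\le C\cL$. In part (b), it is \eqref{eq:transfer} with $z_0=1/2$. Since $\hat c_1=we^{e_1}$ and $\hat c_0=e^{e_0}$, it follows that
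\begin{equation}\label{eq:inherit}
\E\|\hat c_1-w\hat c_0\|_1\preceq\rho^q,\qquad \E\|\hat c_1-w\|_2^2\preceq\sigma^2+\rho^q .
\end{equation}

\paragraph{Step 3: The two responses cannot both be symmetric.}
Define
\[
A(x,v)=\frac{\zeta^2b}{x_1-v_1}\,(T-T')(x,v),\qquad A'(x,v)=\frac{w(x)+w(v)}2\,A(x,v),
\]
with value zero when $x_1=v_1$. Both kernels are local and antisymmetric, and
\[
w(x)A(x,v)=A'(x,v)+\frac{\zeta^2b}{8a}\,(T-T')(x,v).
\]
Consequently,
\[
\frac{\zeta^2b}{8a}\,\E\ip{\hat c_0}{(T-T')\xi}
=\E\ip{\hat c_1}{A\xi}+\E\ip{w\hat c_0-\hat c_1}{A\xi}-\E\ip{\hat c_0}{A'\xi}.
\]
Bound the left side from below in absolute value by \eqref{eq:follow} and $b/a\ge\rho$. On the right, apply Lemma~\ref{lem:recip} to the first and third terms and \eqref{eq:local} to the second. With \eqref{eq:inherit} and $1/M=h^d\sigma^2$, this gives
\[
\zeta^3\rho\,\sigma^2\preceq\sigma^3+\sigma\rho^q+h^d\sigma^2 .
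\]
Dividing by $\rho\sigma^2$,
\[
h^{3d\gamma}\preceq h^{\alpha-\beta}+h^{\beta(q-1)-\alpha}+h^{d-\beta}.
\]
By \eqref{eq:beta} and $d\ge2$, the three exponents on the right are positive. They do not depend on $\gamma$, so a sufficiently small $\gamma$ gives a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:ball} (Fixed ball)}\label{app:ball}

The two proofs above use only the copulas $1$, $c_\theta$ and $w$. The condition on $\mu$ means that $2\alpha\ge r$, so $\|c_\theta\|_{W^r}\le C(r,d)$ by \eqref{eq:norm}. In Theorem~\ref{thm:shared}(a) we also have $\alpha\ge r/2>1$. Hence $\beta=1$, $a=1$, and $w$ is a fixed function. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (Attainment)}\label{app:upper}

The following lemma takes the place of a margin condition.

\begin{lemma}\label{lem:sub}
For $g\in W_2^r(\Omega)$, $1\le k<r$ and $\tau>0$,
\[
\int|g|\,\ind{|g|<\tau^k|D^kg|}\le C\tau^{k+1}\|g\|_{W^r}.
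\]
\end{lemma}

\begin{proof}
By Sobolev extension, approximation and Fatou's lemma, we may assume that $g$ is smooth and supported in a fixed ball of $\mathbb R^d$. There is a finite set of directions $v$ with $|D^kg|\le C\max_v|\partial_v^kg|$. By Fubini's theorem, it suffices to prove that, for $u\in C_c^\infty(\mathbb R)$,
\[
\int|u|\,\ind{|u|<\tau^k|u^{(k)}|}\le C\tau^{k+1}\int|u^{(k+1)}| .
\]
We use the sublevel set estimate \citep{ccw}: if $|u^{(k)}|\ge m$ on an interval, then $\{|u|\le\epsilon\}$ has measure at most $C_k(\epsilon/m)^{1/k}$ in that interval.

For $j\in\mathbb Z$, let $N_j$ be the number of components of $\{|u^{(k)}|>2^{j-1}\}$ that meet $\{|u^{(k)}|\ge2^j\}$. On the set where $2^j\le|u^{(k)}|<2^{j+1}$, the integrand vanishes unless $|u|<2^{j+1}\tau^k$. Within each component, this inequality holds on a set of measure at most $C\tau$. The integral is therefore at most $C\tau^{k+1}\sum_j2^jN_j$.

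Each counted component contains a crossing of $(2^{j-1},2^j)$ by $|u^{(k)}|$. These ranges are disjoint, so $\sum_j2^{j-1}N_j\le\int|u^{(k+1)}|$.
\end{proof}

Below, all polynomials have degree less than $r$, and $\|\cdot\|_Q$ is the supremum norm on a grid cube $Q$. Let $f_y=\log c_y$ and $w=c_1/c_0$, and let $\bar w$ be the value of $w$ at the center of $Q$.

We use two standard facts. First, $\|f_y\|_{W^r}\le CL$, by the composition estimate for bounded Sobolev functions \citep{moser}. Second, by the Bramble--Hilbert lemma \citep[Section~4.3]{brenner}, each $f\in W_2^r(Q)$ has a polynomial approximation $f_Q$ with
\begin{equation}\label{eq:BH}
\|f-f_Q\|_Q+\sum_{k<r}h^{k-d}\int_Q|D^k(f-f_Q)|\le Ch^{r-d/2}\|D^rf\|_{L^2(Q)} .
\end{equation}
Put $\omega_Q=h^{r-d/2}\sum_y\|D^rf_y\|_{L^2(Q)}$. By Cauchy--Schwarz, $h^d\sum_Q\omega_Q\le CLh^r$.

\paragraph{Step 1: A good event.}
Let $\varepsilon=h^r\log n$ and $\bar\sigma=\sigma\log n$. Both tend to zero. Apply Bernstein's inequality over an $n^{-2}$-net of polynomials. With probability $1-O(1/n)$, for both classes, all $Q$, and all polynomials $\phi$ with $\|\phi\|_Q\le1$,
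\begin{align}
|(P_{n,y}-P_y)(\phi1_Q)|&\le Ch^d\varepsilon,\label{eq:E1}\\
|\xi(\phi^21_Q)|+|\xi(\phi_+1_Q)|+|\xi(c_y\phi1_Q)|&\le h^d\bar\sigma,\label{eq:E2}\\
|\xi((w-\bar w)c_0\phi1_Q)|&\le h^d\bar\sigma\osc_Qw .\label{eq:E3}
\end{align}
Here $\osc_Q$ is the oscillation over $Q$. Taking $\phi=1$ shows that $\nu(Q)\le2h^d$. Both losses are at most $1$, so we may work on this event.

\paragraph{Step 2: Existence and stability of the fit.}
Use $e^z\ge4z_+-2$ and $1/2\le c_y\le2$, together with \eqref{eq:E1} and \eqref{eq:E2}. For every polynomial $\phi$,
\[
h^{-d}\{P_{n,y}(\phi1_Q)-\nu(e^\phi1_Q)\}\le4-\tfrac12h^{-d}\int_Q|\phi|+C(\varepsilon+\bar\sigma)\|\phi\|_Q\le4-\|\phi\|_Q/C .
\]
The last step uses the equivalence of norms on polynomials. At $\phi=0$ the left side is at least $-2$, and by \eqref{eq:E2} it is strictly concave in $\phi$. So it has a unique maximizer, bounded by some $B_0(r,d)$. The resulting piecewise polynomial $\hat f_y$ satisfies
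\begin{equation}\label{eq:score}
\nu(e^{\hat f_y}\phi1_Q)=P_{n,y}(\phi1_Q)\qquad\text{for all }\phi\text{ and }Q .
\end{equation}
In particular, $\nu(e^{\hat f_y})=1$. For every $f$,
\[
\max_{z\in\mathbb R}\{P_n(f+z)-\nu(e^{f+z})\}=P_n\log\tilde c_f-1 .
\]
Hence the estimator of Definition~\ref{def:dcc} is $\hat c_y=e^{\hat f_y}$.

Let $\varphi$ be a polynomial with $\|\varphi\|_Q\le C$. By \eqref{eq:E2},
\[
\nu\big((e^{\hat f_y}-e^\varphi)(\hat f_y-\varphi)1_Q\big)\ge h^d\|\hat f_y-\varphi\|_Q^2/C .
\]
With \eqref{eq:score}, this gives
\begin{equation}\label{eq:resid}
\|\hat f_y-\varphi\|_Q\le Ch^{-d}\sup_{\|\phi\|_Q\le1}|P_{n,y}(\phi1_Q)-\nu(e^\varphi\phi1_Q)| .
\end{equation}

\paragraph{Step 3: Each class separately.}
Let $\varphi_y$ be a best uniform polynomial approximation to $f_y$ on $Q$. Then $\|\varphi_y\|_Q\le2\log2$ and $\|\varphi_y-f_y\|_Q\le C\omega_Q$. Taking $\varphi=\varphi_y$ in \eqref{eq:resid} gives
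\begin{equation}\label{eq:single}
\|\hat f_y-f_y\|_Q\le C(\varepsilon+\omega_Q+\bar\sigma).
\end{equation}
The identity $p_X(\hat\eta-\eta)=\hat\eta\,\pi_0(p_0-\hat p_0)-(1-\hat\eta)\pi_1(p_1-\hat p_1)$ shows that
\[
\cL\le\sum_y\|\hat p_y-p_y\|_{L^1(\mathbb R^d)}=\sum_y\|\hat c_y-c_y\|_1 .
\]
Summing \eqref{eq:single} over the cubes proves (a).

\paragraph{Step 4: Cancellation.}
In design (III) we may work on the copula scale, where $g=f_1-f_0+\log(\pi_1/\pi_0)$ and $\|g\|_{W^r}\le CL$. Apply \eqref{eq:resid} to class 1 with $\varphi=\hat f_0+\varphi_1-\varphi_0$. Then $e^\varphi=w\hat c_0+O(\omega_Q)$ on $Q$. Omitting the factor $1_Q$, equation \eqref{eq:score} for class 0 gives
\begin{align*}
P_{n,1}\phi-\nu(w\hat c_0\phi)={}&(P_{n,1}-P_1)\phi-\bar w\,(P_{n,0}-P_0)\phi\\
&-\xi\big((w-\bar w)c_0\phi\big)+\nu\big((w-\bar w)(c_0-\hat c_0)\phi\big).
\end{align*}
Now use \eqref{eq:E1}, \eqref{eq:E3}, \eqref{eq:single} and $\osc_Qw\le C\osc_Qg\le C$. We obtain
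\[
\|\hat g-g\|_Q\le C(\varepsilon+\omega_Q+\bar\sigma\osc_Qg).
\]
To bound $\osc_Qg$, expand the polynomial $g_Q$ from \eqref{eq:BH} about a point $x\in Q$. For almost every $x$, this yields
\begin{equation}\label{eq:point}
|\hat g(x)-g(x)|\le R(x)+C\bar\sigma\sum_{k=1}^{r-1}h^k|D^kg(x)| ,
\end{equation}
where on $Q$
\[
R=C\Big(\varepsilon+\omega_Q+\sum_{k=1}^{r-1}h^k|D^k(g-g_Q)|\Big).
\]
By \eqref{eq:BH}, $\|R\|_1\preceq Lh^r$.

\paragraph{Step 5: The two losses.}
Integrating \eqref{eq:point} gives $\cL\preceq L(h^r+h\sigma)$.

At a misclassified point, $|g|\le|\hat g-g|$. So either $|g|\le2R$, or $|g|<C\bar\sigma h^k|D^kg|$ for some $k$. The integrand of $\cE$ with respect to Lebesgue measure is at most $C|g|$. Lemma~\ref{lem:sub} with $\tau^k=C\bar\sigma h^k$ therefore gives
\[
\cE\le C\|R\|_1+CL\sum_{k=1}^{r-1}h^{k+1}\bar\sigma^{1+1/k}.
\]

\paragraph{Step 6: Pooled empirical marginals.}
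The common marginal densities cancel from $\hat g$, so only the distribution functions matter. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-O(1/n)$ the empirical transform moves every point by at most $\kappa=\sqrt{\log n/n}$ in each coordinate. Since $d\ge2$, we have $\kappa/h\le C\varepsilon$.

A polynomial bounded by $1$ on $Q$ is $C/h$-Lipschitz there. The $\kappa$-neighborhood of $\partial Q$ has volume $O(h^d\varepsilon)$. By Bernstein's inequality, with probability $1-O(1/n)$ it also contains a fraction $O(h^d\varepsilon)$ of the true $U_i$, for every $Q$. Hence \eqref{eq:E1} holds for the pseudo-observations, and Steps 2--4 are unchanged.

The same two facts show that moving the test point changes $\hat g$ by $O(\varepsilon)$ in $L^1$. We absorb this change into $R$, and Step 5 completes the proof. \qed

\end{document}
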